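# The effective sample size in multi-criteria scenario theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scenario approach, a decision of complexity $k$ computed from $n$ scenarios has risk at most about $k/n$. When there are many criteria, each with a private dataset of $n$ scenarios, one might expect the same ratio to bound the sum of the individual risks. We show that it does not, and we identify the number that must replace $n$. This *effective sample size* equals $1/2$ for $n=1$ and $(4+\sqrt{10})/6$ for $n=2$. For every $n$ it lies between $n-\alpha\sqrt n$ and $n-\alpha\sqrt n+5/6$, where $\alpha=0.8399\ldots$ is Shepp's optimal stopping constant. The guarantee follows from a finite-sample Poisson inequality that holds for any number of criteria, any dataset sizes and any complexity, without non-degeneracy. The matching examples are linear programs, with $k$ equal to the number of variables. As a consequence, stratified sampling can double the risk bound of a convex scenario program, and the factor two is asymptotically exact.

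**Keywords** scenario approach · multi-agent systems · sample compression · optimal stopping · stratified sampling

## 1 Introduction

A decision computed from data has to perform well in situations that the data do not contain. The scenario approach certifies this ability without setting observations aside for validation. The theory began with convex programs, where the certificate depends on the number of variables [5, 6]. It now covers general consistent decision schemes, where the relevant quantity is the *complexity*, namely the number of scenarios needed to reproduce the decision [9, 10]. To first order, the risk is at most the complexity divided by the sample size. Exact worst-case confidence levels for optimization-based schemes were recently obtained in [4].

In multi-agent problems, each agent has its own criterion and its own dataset. Single-criterion results can be applied to one agent at a time [8, 13], but every agent then contributes a confidence margin, and the total grows with the number $m$ of agents. Garatti et al. [11] removed this growth by treating the individual risks collectively. Under a non-degeneracy assumption, they bound the sum of the risks, and hence the joint risk, uniformly in $m$. Their a-priori bound requires the total complexity to be smaller than the smallest dataset. Mixed-moment identities for several risks are given in [3, Section 9].

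These results suggest a question that, to our knowledge, has not been posed: *how many scenarios is a private dataset of size $n$ worth?* Suppose that ten thousand agents hold five scenarios each and agree on a decision of complexity one hundred. Had the fifty thousand scenarios been assigned to the agents at random, single-criterion theory would bound the sum of the risks by roughly $100/5$, up to a confidence margin. Is five still the right denominator when every agent holds exactly five?

The main contribution of this article is to show that the right denominator is strictly smaller than $n$, and to locate it, for every $n$, in an interval of length $1/3$. We define explicit numbers $b_n$, within $1/2$ of $n-\alpha\sqrt n$, and prove two results.

* In the sense of probability generating functions, the individual complexities dominate independent Poisson variables whose means are $b_n$ times the individual risks (Theorem 1). This gives finite-sample certificates that do not depend on $m$ and place no restriction on the complexity.
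* No certificate based on the total complexity can replace $b_n$ by a number larger than $b_n+1/3$. This remains true for non-degenerate schemes, and for linear programs with the dimension in place of the complexity (Theorem 2).

Several ingredients come from earlier work. The proof of Theorem 1 starts from a double counting of subsamples, as in [1, 12]. In the non-degenerate case, the resulting certificates correspond to a choice of the dual variables of [11]. The new step is the construction of these variables, by means of a death process on the dataset sizes. The scanning rule behind Theorem 2 is the order-statistic experiment that is extremal in [4, Theorem 1]. Tuning it is a stopping problem of a classical type [2, 14, 15], and the constant $\alpha$ was found by Shepp [14] for the Brownian bridge (see also [7]). Our proofs use no Brownian approximation, which is why the bounds hold for every $n$. Representations of decision rules by linear programs also appear in [4], with two variables per support scenario in its Theorem 1. We need, and construct, a representation with one.

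### Structure of the paper

Section 2 recalls the framework and defines the effective sample size. Section 3 presents the certificates and compares them with those of [11]. Section 4 establishes their tightness and derives two consequences for single-criterion problems. Section 5 concludes. The longer proofs are in the Appendix.

### Mathematical notation

Vectors are in bold, $|\cdot|$ is the 1-norm of a vector or the size of a set or list, and vector inequalities hold componentwise. We write $(r)_j=r(r-1)\cdots(r-j+1)$, with $(r)_0=1$. We set $0^0=1$ and $\binom hk=0$ for $h<k$. All maps and events are assumed measurable.

## 2 Problem formulation and key definitions

### 2.1 Mathematical setup

We use the framework of [11]. The uncertainty $\delta\in\Delta$ has an unknown law $\mathbb P$. For $i=1,\dots,m$, the set $\mathcal Z_i(\delta)$ contains the decisions that are appropriate for criterion $i$ under $\delta$. Criterion $i$ has a dataset $\mathcal D_i$ of $N_i\ge1$ scenarios, and all scenarios are independent with law $\mathbb P$. Different laws for different criteria are covered by taking $\mathbb P$ to be a product measure. We write $\Pr$ and $\mathbb E$ for probability and expectation over $\mathcal D=(\mathcal D_1,\dots,\mathcal D_m)$.

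A decision scheme $\mathcal M$ maps $m$ finite, possibly empty, lists to a decision. We set $z^\star=\mathcal M(\mathcal D)$.

**Assumption 1 (Consistency).** The map $\mathcal M$ is invariant under permutations within each dataset. Appending lists $\widetilde{\mathcal D}_1,\dots,\widetilde{\mathcal D}_m$ to the datasets leaves the decision $z$ unchanged if and only if $z\in\mathcal Z_i(\delta)$ for all $i$ and all $\delta\in\widetilde{\mathcal D}_i$.

The main example is the scenario program

$$
\min_{z\in\bar{\mathcal Z}\subseteq\mathbb R^d}\ J(z)\qquad\text{s.t.}\quad z\in\mathcal Z_i(\delta),\quad \delta\in\mathcal D_i,\quad i=1,\dots,m, \tag{1}
$$

provided that it always has a unique solution.

**Definition 1 (Risks).** The individual risks are $V_i(z)=\mathbb P\{\delta: z\notin\mathcal Z_i(\delta)\}$. The joint risk is $V(z)=\mathbb P\{\delta: z\notin\mathcal Z_i(\delta)\text{ for some }i\}$. We write $V_i^\star=V_i(z^\star)$ and $\boldsymbol V^\star=(V_1^\star,\dots,V_m^\star)$.

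Thus $|\boldsymbol V^\star|$ is the expected number of criteria violated by a new realization, and $V(z^\star)\le|\boldsymbol V^\star|$.

**Definition 2 (Complexity).** A support list is a collection of sub-lists $\mathcal S_i\subseteq\mathcal D_i$ such that $\mathcal M(\mathcal S_1,\dots,\mathcal S_m)=z^\star$. Given any rule that selects a support list, the complexity is $\boldsymbol s=(|\mathcal S_1|,\dots,|\mathcal S_m|)$.

A scheme is *non-degenerate* if, almost surely and for all dataset sizes, the scenarios whose individual removal changes the decision form a support list. Selecting that list gives the complexity of [11]. If (1) is convex, Helly's theorem provides a support list with $|\boldsymbol s|\le d$.

### 2.2 The effective sample size problem

**Definition 3 (Effective sample size).** For integers $n,k\ge1$ and real $b>0$, let

$$
\pi_n(k,b)=\sup\ \Pr\{|\boldsymbol s|\le k,\ \ |\boldsymbol V^\star|>k/b\},
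$$

where the supremum is over all $m$ and all problems satisfying Assumption 1 with $N_1=\dots=N_m=n$. The effective sample size is

$$
b_n^\star=\sup\{b>0:\ \pi_n(k,b)\to0\text{ as }k\to\infty\}.
$$

The natural guess is $b_n^\star=n$. Suppose that the labels of the $mn$ scenarios were drawn independently and uniformly, so that each dataset had size $n$ on average. The labeled scenarios would then be i.i.d., and we would face a single-criterion problem with risk $|\boldsymbol V^\star|/m$. By [10], with high confidence this risk would be at most $(1+o(1))k/(mn)$.

The guess already fails for $n=1$. Let each agent hold one uniform point of $(0,1]$, and let the scheme inspect $(0,\varepsilon]$ for each agent. If the point is not there, the decision gives up that interval, at risk $\varepsilon$ and with no support scenario. If the point is there, it becomes a support scenario. The rest of $(0,1]$ is then certain to be empty and can be given up as well, at no further cost in complexity. Per agent, the mean complexity is $\varepsilon$, whereas the mean risk is $2\varepsilon-\varepsilon^2$. The problem is to determine how far an arbitrary consistent scheme, which may couple the criteria in any way, can exploit the fact that the dataset sizes are fixed.

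## 3 Risk assessment

### 3.1 Discounted dataset sizes

For an integer $r\ge0$ and $t>0$, let $\Psi(r,t)=\sum_{j=1}^{r}(r)_j\,t^{-j}$. For $n\ge1$, define

$$
A_n=\max_{0<t<n}\frac{n-t}{\Psi(n,t)},\qquad b_n=\operatorname*{arg\,max}_{0<t<n}\frac{n-t}{\Psi(n,t)}. \tag{2}
$$

Shepp's constant $\alpha=0.83992\ldots$ is the unique positive solution of

$$
\alpha=(1-\alpha^2)\int_0^\infty e^{\alpha w-w^2/2}\,\mathrm dw. \tag{3}
$$

**Proposition 1.** The maximizer in (2) is unique. For every $n\ge1$, we have $A_n<A_{n+1}$, $\;0<b_{n+1}-b_n<1$, and

$$
n-\alpha\sqrt n<b_n<n-\alpha\sqrt n+\tfrac12 . \tag{4}
$$

The number $b_n$ is the root of $\sum_{j=1}^n\big(j(n-t)-t\big)(n)_jt^{-j}$ in the interval (4), and can be computed by bisection. For example, $b_1=1/2$, $b_2\approx1.186$, $b_5\approx3.53$ and $b_{10}\approx7.77$.

### 3.2 Collective assessment with discounted sizes

The following inequality is the first main result.

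**Theorem 1.** Under Assumption 1, for all $m$, all $N_1,\dots,N_m\ge1$ and all $x_1,\dots,x_m\in(0,1]$,

$$
\mathbb E\left[\prod_{i=1}^m x_i^{s_i}\exp\big((1-x_i)\,b_{N_i}V_i^\star\big)\right]\le1. \tag{5}
$$

Equality would hold in (5) if the risks were constants and the $s_i$ were independent Poisson variables with means $b_{N_i}V_i^\star$. In Theorem 1, by contrast, the risks are random and all depend on the same decision.

To turn (5) into certificates, fix $\beta\in(0,1)$. Define $\mu_\beta(k)>k$ for $k\ge1$, and $\bar\mu_\beta(k)>0$ for $k\ge0$, as the unique solutions of

$$
\mu-k-k\log\frac\mu k=\log\frac1\beta
\qquad\text{and}\qquad
\int_0^1x^ke^{(1-x)\bar\mu}\,\mathrm dx=\frac1\beta,
$$

respectively.

**Corollary 1.** Under Assumption 1, for every $k\ge1$,

$$
\Pr\Big\{|\boldsymbol s|\le k,\ \ \sum_{i=1}^m b_{N_i}V_i^\star>\mu_\beta(k)\Big\}\le\beta, \tag{6}
$$

and

$$
\Pr\Big\{\sum_{i=1}^m b_{N_i}V_i^\star\le\bar\mu_\beta(|\boldsymbol s|)\Big\}\ge1-\beta. \tag{7}
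$$

Moreover, $\mu_\beta(k)\le k+\sqrt{2k\log(1/\beta)}+\log(1/\beta)$ and $\bar\mu_\beta(k)\le\mu_{\beta/(k+1)}(k+1)$.

The confidence region is therefore described by one linear inequality. Each risk is weighted by the discounted size of its own dataset, and the right-hand side depends neither on $m$ nor on the $N_i$.

### 3.3 A-priori joint risk assessment

Let $\underline N=\min_iN_i$. Since $b_n$ is increasing, (6) has the following consequence.

**Corollary 2.** If Assumption 1 holds and $|\boldsymbol s|\le k_{\rm tot}$ almost surely, where $k_{\rm tot}\ge1$, then with probability at least $1-\beta$

$$
V(z^\star)\le|\boldsymbol V^\star|\le\frac{\mu_\beta(k_{\rm tot})}{b_{\underline N}}. \tag{8}
$$

The uniform bound of [11, Proposition 4] is $\min\{\log(1/\bar t),1\}$, where $\bar t<1-k_{\rm tot}/\underline N$ if $k_{\rm tot}<\underline N$ [11, Lemma 2], and $\bar t=0$ otherwise. The two bounds compare as follows.

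*Large datasets.* Let $\underline N\to\infty$ with $\beta$ fixed and $k_{\rm tot}/\underline N\to\rho\in(0,1)$. The bound of [11] is asymptotically at least $\min\{-\log(1-\rho),1\}$, whereas (8) tends to $\rho$. The latter value cannot be improved even for one criterion [6]. To first order, additional criteria thus cost nothing in this regime. In the example of [11, Section 4.4], where $\underline N=1000$, $k_{\rm tot}=100$ and $\beta=10^{-5}$, the uniform bound decreases from about $0.172$ to about $0.160$.

*Small datasets.* If $k_{\rm tot}\ge\underline N$, Propositions 3 and 4 of [11] give no information, while (8) still controls $|\boldsymbol V^\star|$. For the ten thousand agents of the Introduction and $\beta=10^{-5}$, it gives $|\boldsymbol V^\star|<45$, that is, an average individual risk below $0.45\%$.

**Remark 1.** The a-posteriori bound (7) uses only the total complexity. Bounds that use the whole vector $\boldsymbol s$ can be smaller when the support scenarios are evenly spread. In the first row of [11, Table 1], for instance, the reported joint risk bound is $0.0602$, while (7) gives about $0.062$. The optimality statements below concern certificates based on the total complexity.

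## 4 Tightness of the assessment

### 4.1 Worst-case decision problems

The second main result shows that the discount in Theorem 1 is unavoidable.

**Theorem 2.** Let $n\ge1$ and $b>b_n+1/3$. For $n=1$ it suffices that $b>1/2$, and for $n=2$ that $b>(4+\sqrt{10})/6$. For every sufficiently large $d$, there is a problem with $m=m(d)$ criteria that satisfies Assumption 1, has $|\boldsymbol s|\le d$ for all datasets, and is such that, with $N_1=\dots=N_m=n$,

$$
\Pr\{|\boldsymbol V^\star|>d/b\}\to1\qquad\text{as }d\to\infty .
$$

The problem can be chosen to be either of the following:

(a) a non-degenerate scheme;

(b) a program (1) in $\mathbb R^d$ with a linear cost and polyhedral sets $\bar{\mathcal Z}$ and $\mathcal Z_i(\delta)$, which always has a unique solution and a feasible set with nonempty interior.

Together, the two theorems answer the question of Section 2.2.

**Corollary 3.** For every $n\ge1$, we have $b_n\le b_n^\star\le b_n+1/3$, and hence

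$$
n-\alpha\sqrt n\ <\ b_n^\star\ <\ n-\alpha\sqrt n+\tfrac56 .
$$

Moreover, $b_1^\star=1/2$ and $b_2^\star=(4+\sqrt{10})/6$.

### 4.2 Consequences for single-criterion problems

Proportional stratification never increases the variance of a Monte Carlo average. Its effect on scenario guarantees is different. With $N$ i.i.d. scenarios and complexity at most $d$, the risk is at most $(1+o(1))d/N$ with high confidence as $d\to\infty$. Stratification can double this value.

**Corollary 4.** Consider a consistent single-criterion scheme with complexity at most $d$. Partition $\Delta$ into $N$ strata of equal probability, and draw one scenario from each stratum independently. Then the risk is at most $2\mu_\beta(d)/N$ with probability at least $1-\beta$. Conversely, for every $\eta\in(0,2)$ there are linear scenario programs in $\mathbb R^d$, and stratifications, for which the risk exceeds $(2-\eta)d/N$ with probability tending to one as $d\to\infty$.

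*Proof.* Treat each stratum as a criterion with one scenario. The risk is then $|\boldsymbol V^\star|/N$, and (8) gives the first claim. For the second, apply Theorem 2(b) with $n=1$ and $b=1/(2-\eta)$. Regard $(\delta,i)$, with $i$ uniform, as the uncertain parameter, and stratify according to $i$. ∎

**Remark 2.** Calafiore [4, Theorem 1] proved that, for optimization-based schemes with one criterion, $k<N$ and $u\in(0,1)$, the probability that the complexity is at most $k$ and the risk exceeds $u$ is at most $\sum_{j\le k}\binom Nju^j(1-u)^{N-j}$. He left open whether this is sharp for convex programs in $d$ variables when $d/2-1<k\le d-2$. Lemma 6 in Appendix C shows that it is.

Indeed, let $\delta$ be uniform on $(0,1]$ and take $u'\in(u,1)$. Divide $(0,u']$ into cells shorter than $(u'-u)/(k+1)$, and inspect them in order, stopping if $k+1\le d-1$ of them are found occupied. Lemma 6 realizes this search in $\mathbb R^d$. Whenever at most $k$ scenarios fall in $(0,u']$, the complexity is at most $k$ and the risk exceeds $u$. Letting $u'\downarrow u$ proves the claim.

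## 5 Conclusions

When risk is certified from total complexity, a private dataset of $n$ scenarios is worth $n-\alpha\sqrt n$ pooled scenarios, to within less than one. The loss comes from fixing the dataset sizes, and it occurs even for linear programs. Once the sizes are discounted, a Poisson certificate holds for all consistent schemes and any number of criteria. For $n\ge3$, we have determined $b_n^\star$ only within an interval of length $1/3$, and its exact value remains open. We have also not addressed the corresponding question for lower bounds on the risks.

## A Proof of Theorem 1 and Corollary 1

This appendix uses Proposition 1, which is proved independently in Appendix B. For $0\le h,k\le n$ and $v\in[0,1)$, let

$$
\phi_{n,h}(k,v)=\frac{\binom hk}{\binom nk}(1-v)^{h-n}.
$$

For $k=n$ this function does not depend on $v$, and we extend it to $v=1$.

**Lemma 1.** Under Assumption 1, almost surely $V_i^\star<1$ for every $i$ with $s_i<N_i$. Moreover, for every integer vector $\boldsymbol 0\le\boldsymbol h\le\boldsymbol N$,

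$$
\mathbb E\prod_{i=1}^m\phi_{N_i,h_i}(s_i,V_i^\star)\le1 .
$$

*Proof.* Let $I$ select $h_i$ positions in dataset $i$, for each $i$, and let $z_I$ be the decision computed from the selected scenarios. Put $p(z)=\prod_i(1-V_i(z))^{N_i-h_i}$. By consistency and independence, the conditional probability that $z_I=z^\star$, given the selected scenarios, is $p(z_I)$. Hence

$$
\Pr\{z_I=z^\star,\ p(z_I)=0\}=0,\qquad
\mathbb E\left[\frac{\mathbf 1\{z_I=z^\star,\ p(z_I)>0\}}{p(z_I)}\right]\le1, \tag{9}
$$

with $0/0=0$.

By consistency, $z^\star$ is appropriate for every scenario outside the support list. Therefore $z_I=z^\star$ whenever $I$ contains the positions of that list. If $s_i<N_i$, there is such an $I$ that omits just one scenario of dataset $i$. The first claim thus follows from the first part of (9), applied to the finitely many selections that omit one scenario.

For general $\boldsymbol h$, the fraction of selections that contain the support list is $\prod_i\binom{h_i}{s_i}/\binom{N_i}{s_i}$. Averaging the second part of (9) over $I$ gives the second claim. ∎

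Lemma 1 remains valid for products of mixtures of the functions $\phi$. We therefore seek a mixture that dominates $x^ke^{(1-x)b_nv}$, and we first solve this problem infinitesimally at $x=1$. Call $b$ *admissible for $n$* if there are $\lambda_{n,0},\dots,\lambda_{n,n-1}\ge0$ such that

$$
\sum_{h<n}\lambda_{n,h}\big(\phi_{n,h}(k,v)-1\big)\ge bv-k,\qquad k=0,\dots,n,\quad v\in[0,1). \tag{10}
$$

**Lemma 2.** Let $H(r,t)=\sum_{j=1}^n\gamma_j(r)_jt^{-j}$ with all $\gamma_j\ge0$. Suppose that $H(r,t)\ge r-t$ for $r=0,\dots,n$ and $t>0$, with equality at $(n,b)$. Then $b$ is admissible for $n$. In particular, $b_n$ is admissible for $n$.

*Proof.* We have $\phi_{n,n-j}(k,v)=\frac{(n-k)_j}{(n)_j}(1-v)^{-j}$. With $\lambda_{n,n-j}=\gamma_j(n)_jb^{-j}$, the left-hand side of (10) equals

$$
H\big(n-k,\,b(1-v)\big)-H(n,b)\ \ge\ n-k-b(1-v)-(n-b)=bv-k .
$$

For the last claim, take $H=A_n\Psi$. For $1\le r\le n$, Proposition 1 gives $A_n\Psi(r,t)\ge A_r\Psi(r,t)\ge r-t$, with equality at $(n,b_n)$. The case $r=0$ is trivial. ∎

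The next lemma integrates (10), using the $\lambda_{n,h}$ as the jump rates of a death process.

**Lemma 3.** Let $\sigma_0=0$. For $l=1,\dots,n$, let $\sigma_l$ be admissible for $l$, with $\sigma_l-\sigma_{l-1}\le1$. Then, for every $x\in(0,1]$, there is a probability vector $(p_0,\dots,p_n)$ such that

$$
\sum_{h=0}^np_h\,\phi_{n,h}(k,v)\ge x^ke^{(1-x)\sigma_nv} \tag{11}
$$

for $k=0,\dots,n$ and $v\in[0,1)$, and also for $(k,v)=(n,1)$.

*Proof.* Consider the Markov generator on $\{0,\dots,n\}$ given by

$$
(\mathcal Gf)(l)=\sum_{h<l}\lambda_{l,h}\big(f(h)-f(l)\big).
$$

Set $T=\log(1/x)$, and let $(p_h)$ be row $n$ of the stochastic matrix $e^{T\mathcal G}$. This vector does not depend on $k$ or $v$.

Fix $k$ and $v<1$. For $\tau\in[0,T]$, write $q=1-e^{-\tau}$ and define

$$
w_\tau(l)=\binom lk(1-v)^l\,e^{-k\tau+q\sigma_lv}.
$$

Then $\partial_\tau w_\tau(l)=\big(\sigma_l(1-q)v-k\big)w_\tau(l)$. We claim that $\mathcal Gw_\tau\ge\partial_\tau w_\tau$. Both sides vanish if $l<k$ or $l=0$, so assume $l\ge\max\{k,1\}$.

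We have $(1-v)e^{qv}\le1-(1-q)v$. Indeed, the left-hand side is convex in $q$, the right-hand side is affine, and the inequality holds at $q=0$ and $q=1$. We also have $\sigma_h-\sigma_l\ge h-l$ for $h<l$. Consequently, for $h<l$,

$$
\frac{w_\tau(h)}{w_\tau(l)}\ \ge\ \frac{\binom hk}{\binom lk}\big((1-v)e^{qv}\big)^{h-l}\ \ge\ \phi_{l,h}\big(k,(1-q)v\big).
$$

Applying (10) for $l$, at the point $(k,(1-q)v)$, proves the claim.

It follows that

$$
\partial_\tau\big(e^{(T-\tau)\mathcal G}w_\tau\big)=e^{(T-\tau)\mathcal G}\big(\partial_\tau w_\tau-\mathcal Gw_\tau\big)\le0,
$$

so $w_T\le e^{T\mathcal G}w_0$. Evaluating at $n$ and dividing by $w_0(n)$ gives (11). The case $(k,v)=(n,1)$ follows by continuity. ∎

*Proof of Theorem 1.* By Proposition 1, Lemma 2 and $b_1=1/2$, Lemma 3 applies with $\sigma_l=b_l$. Let $p^{(i)}$ be the vector that it provides for $N_i$ and $x_i$. Multiplying the inequalities (11) gives, almost surely,

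$$
\prod_ix_i^{s_i}e^{(1-x_i)b_{N_i}V_i^\star}\le\sum_{\boldsymbol h=\boldsymbol0}^{\boldsymbol N}\Big(\prod_ip^{(i)}_{h_i}\Big)\prod_i\phi_{N_i,h_i}(s_i,V_i^\star).
$$

By Lemma 1, the right-hand side has expectation at most one. ∎

*Proof of Corollary 1.* Put $\Lambda=\sum_ib_{N_i}V_i^\star$, so that $\mathbb E[x^{|\boldsymbol s|}e^{(1-x)\Lambda}]\le1$ for $x\in(0,1]$. For $x=k/\mu_\beta(k)$, the variable in brackets exceeds $1/\beta$ on the event in (6), and Markov's inequality gives (6). Integrating over $x\in(0,1]$ before applying Markov's inequality gives (7).

The bound on $\mu_\beta(k)$ follows from $\log(1+\sqrt{2l}+l)\le\sqrt{2l}$, with $l=k^{-1}\log(1/\beta)$. Finally, let $\mu=\mu_{\beta/(k+1)}(k+1)$ and $x_0=(k+1)/\mu$. Restricting the integral to $[0,x_0]$ gives

$$
\int_0^1x^ke^{(1-x)\mu}\,\mathrm dx\ge\frac{x_0^{k+1}e^{(1-x_0)\mu}}{k+1}=\frac1\beta,
$$

so $\bar\mu_\beta(k)\le\mu$. ∎

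## B Auxiliary results and proof of Proposition 1

For real $r\ge1$ and $t>0$, define

$$
\Psi(r,t)=r\int_0^\infty(1+u)^{r-1}e^{-tu}\,\mathrm du .
$$

By the binomial theorem, this agrees with the earlier definition at integers. In this appendix, expectations refer to a variable $U>0$ with density proportional to $(1+u)^{r-1}e^{-tu}$. We write $\ell(u)=u-\log(1+u)$. Differentiation under the integral sign gives

$$
\begin{aligned}
\partial_t\log\Psi&=-\mathbb EU, &\qquad \partial_r\log\Psi&=\tfrac1r+\mathbb E\log(1+U),\\
\partial_t\,\mathbb EU&=-\operatorname{Var}U, &\qquad \partial_r\,\mathbb EU&=\operatorname{Cov}\big(U,\log(1+U)\big).
\end{aligned} \tag{12}
$$

For $c\in[0,1/3]$, let

$$
A(r,c)=\max_{0<t<r+c}\frac{r+c-t}{\Psi(r,t)} .
$$

By (12), the logarithm of the ratio is strictly concave in $t$. It tends to $-\infty$ at both ends of the interval, since $\Psi(r,t)\ge r/t$. There is therefore a unique maximizer $t(r,c)$, characterized by

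$$
(r+c-t)\,\mathbb EU=1 . \tag{13}
$$

In particular, $A_n=A(n,0)$ and $b_n=t(n,0)$. The offset $c=0$ produces the certificates, and the offset $c=1/3$ will produce the worst-case examples.

**Lemma 4.** The following statements hold.

(i) $0<\partial_rt(r,c)<1$ and $0<\partial_ct(r,c)<1$.

(ii) $A(r,0)$ is strictly increasing in $r$, and $A(r,1/3)$ is strictly decreasing in $r$.

(iii) The number $y=r-t(r,c)$ satisfies $y(y+1+c)=\big(1-A(r,c)\big)r$.

(iv) $A(r,c)\to1-\alpha^2$ as $r\to\infty$.

*Proof.* (i) Let $F=\log(r+c-t)+\log\mathbb EU$. The functions $\log(1+u)$ and $\ell(u)$ are strictly increasing, so (12) gives $F_r>0$, $F_c>0$ and

$$
F_r+F_t=-\frac{\operatorname{Cov}(U,\ell(U))}{\mathbb EU}<0,\qquad F_c+F_t=-\frac{\operatorname{Var}U}{\mathbb EU}<0 .
$$

The claim follows from the implicit function theorem applied to $F=0$.

(ii) Evaluate all quantities at $t=t(r,c)$, and put $y=r-t$. By the envelope theorem, (12) and (13),

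$$
\partial_r\log A=\mathbb E\,\ell(U)-1/r . \tag{14}
$$

Define

$$
\omega(u)=\frac{2(1+u)\ell(u)}{u^2}=2\int_0^1\frac{s(1+u)}{1+su}\,\mathrm ds .
$$

Then $\omega(0)=1$ and $\omega'(u)=2\int_0^1s(1-s)(1+su)^{-2}\,\mathrm ds\in(0,1/3]$.

Let $f(u)=2\ell(u)/u$. Then $f(0)=0$, $\;(1+u)f'=2-\omega$, and $(y-tu)f=yu\,\omega-2r\ell$. The derivative of $f(u)(1+u)^re^{-tu}$ is $\big[(1+u)f'+(y-tu)f\big](1+u)^{r-1}e^{-tu}$, and it integrates to zero over $(0,\infty)$. Hence

$$
2r\,\mathbb E\,\ell(U)=2-\mathbb E\,\omega(U)+y\,\mathbb E[U\omega(U)] .
$$

By (13), $y=1/\mathbb EU-c$. Substituting in (14) yields

$$
2r\,\partial_r\log A=\frac{\operatorname{Cov}(U,\omega(U))}{\mathbb EU}-c\,\mathbb E[U\omega(U)] . \tag{15}
$$

For $c=0$ this is positive, because $\omega$ is strictly increasing.

The density of $U$ is log-concave, so its survival function $\bar F$ satisfies $\bar F(u+u')\le\bar F(u)\bar F(u')$. Integrating over $u,u'\ge0$ gives $\mathbb EU^2\le2(\mathbb EU)^2$. Since $\omega'\le1/3$, it follows that

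$$
\operatorname{Cov}(U,\omega(U))\le\tfrac13\operatorname{Var}U\le\tfrac13(\mathbb EU)^2 .
$$

As $\mathbb E[U\omega(U)]>\mathbb EU$, the expression (15) is negative for $c=1/3$.

(iii) The derivative of $(1+u)^re^{-tu}$ integrates to $-1$, which gives $r/\Psi=t\,\mathbb EU-y$. Multiplying by $y+c$ and using (13), we obtain $rA=t-y(y+c)=r-y(y+1+c)$.

(iv) Fix $\xi>0$ and, for large $r$, set $t=r-\xi\sqrt r$. The density of $\sqrt r\,U$ is proportional to

$$
(1+w/\sqrt r)^{-1}\exp\big(\xi w-r\ell(w/\sqrt r)\big).
$$

The quantity $r\ell(w/\sqrt r)=w^2\int_0^1s(1+sw/\sqrt r)^{-1}\mathrm ds$ increases to $w^2/2$ as $r\to\infty$. The exponential factor at any fixed $r_0>\xi^2$ decays exponentially in $w$ and thus serves as a dominating function. We obtain

$$
(r+c-t)\,\mathbb EU\to g(\xi):=\frac{\xi I_1(\xi)}{I_0(\xi)},\qquad I_j(\xi)=\int_0^\infty w^je^{\xi w-w^2/2}\,\mathrm dw .
$$

The function $g$ is strictly increasing. Since $I_1=\xi I_0+1$, the equation $g(\alpha)=1$ is (3). The left-hand side of (13) is decreasing in $t$, so comparison with $\xi<\alpha$ and $\xi>\alpha$ shows that $(r-t(r,c))/\sqrt r\to\alpha$. The claim now follows from (iii). ∎

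*Proof of Proposition 1.* Only (4) remains to be shown. Put $y_c=n-t(n,c)$. By Lemma 4(ii) and (iv), $A(n,0)<1-\alpha^2<A(n,1/3)$. Part (iii) then gives

$$
y_0(y_0+1)>\alpha^2n>y_{1/3}\big(y_{1/3}+\tfrac43\big).
$$

Since $y_0>0$, the first inequality implies $y_0>\alpha\sqrt n-1/2$. Since $\alpha\sqrt n\ge1/2$, the second implies

$$
\big(y_{1/3}+\tfrac23\big)^2<\alpha^2n+\tfrac49\le\big(\alpha\sqrt n+\tfrac13\big)^2 .
$$

Thus $y_{1/3}<\alpha\sqrt n-1/3$, and Lemma 4(i) gives $y_0<y_{1/3}+1/3<\alpha\sqrt n$. ∎

## C Proof of Theorem 2 and Corollary 3

### C.1 A scanning rule for one criterion

Given levels $0<\varepsilon_0<\dots<\varepsilon_{n-1}<1$, set $\varepsilon_k=1$ for $k\ge n$. For a finite set $X\subset(0,1]$, define

$$
\kappa(X)=\min\{k\ge0:\ |X\cap(0,\varepsilon_k]|\le k\}.
$$

By minimality, $(0,\varepsilon_{\kappa(X)}]$ contains exactly $\kappa(X)$ points of $X$. A left-to-right scan can recognize the position $\varepsilon_{\kappa(X)}$ without looking beyond it.

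**Lemma 5.** Let $n$ and $b$ be as in Theorem 2, and let $X$ consist of $n$ independent uniform points. There are rational levels for which $\kappa=\kappa(X)$ satisfies $b\,\mathbb E\varepsilon_\kappa>\mathbb E\kappa$.

*Proof.* Both expectations are continuous in the levels, so it suffices to find real levels. Suppose that we have numbers $0=\theta_0<\theta_1<\dots<\theta_n<b$ and a function $H(r,t)=\sum_{j=0}^n\gamma_j(r)_jt^{-j}$, with $H(0,0):=\gamma_0$, such that

$$
H(r,\theta_r)\le r-\theta_r\quad(r=0,\dots,n),\qquad H(n,b)>n-b. \tag{16}
$$

Take $\varepsilon_k=1-\theta_{n-k}/b$, and let $R(v)=|X\cap(v,1]|$. Given the points in $(0,v]$, the variable $R(v')$, for $v'>v$, is binomial with parameters $R(v)$ and $(1-v')/(1-v)$. Each process $(R(v))_j(1-v)^{-j}$ is therefore a martingale on $[0,1)$. Hence

$$
M_k=H\big(R(\varepsilon_k),\,b(1-\varepsilon_k)\big),\qquad k=0,\dots,n-1,
$$

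is a martingale with mean $H(n,b)$.

Its value at the stopping time $\min\{\kappa,n-1\}$ is $H(n-\kappa,\theta_{n-\kappa})$. This also holds when $\kappa=n$, because then $R(\varepsilon_{n-1})=0$. Optional stopping and (16) give

$$
n-b<H(n,b)\le\mathbb E[n-\kappa-\theta_{n-\kappa}]=n-b+b\,\mathbb E\varepsilon_\kappa-\mathbb E\kappa,
$$

as required. It remains to exhibit $H$ and the $\theta_r$.

For $b>b_n+1/3$, take $\theta_r=t(r,1/3)$ for $r\ge1$ and $H=A(n,1/3)\Psi-1/3$. By Lemma 4(i), the $\theta_r$ are increasing and $\theta_n<b_n+1/3<b$. By Lemma 4(ii), for $1\le r\le n$,

$$
H(r,\theta_r)\le A(r,1/3)\Psi(r,\theta_r)-\tfrac13=r-\theta_r .
$$

Also $H(0,0)=-1/3\le0$. Finally, $H(n,b)>n-b$ because $b$ differs from the unique maximizer $\theta_n$.

For the special cases $n=1,2$, take $\theta_1=1/2$, $\theta_2=(4+\sqrt{10})/6$ and

$$
H(r,t)=\frac r{4t}+\frac{\gamma\,(r)_2}{2t^2},\qquad \gamma=\max_{t>0}\Big(2t^2-t^3-\frac t2\Big)>0 . \tag{17}
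$$

The maximum is attained only at $\theta_2$. Thus, for $r=1,2$, we have $H(r,t)\ge r-t$, with equality exactly at $t=\theta_r$. Together with $H(0,0)=0$, this gives (16). ∎

### C.2 Realization of a search by a linear program

Let $\mathcal A$ be a finite set of cells. A *search* is a decision tree that examines an unknown set $X\subseteq\mathcal A$ through questions of the form "is $a\in X$?", never repeating a question. Let $L(X)$ be the leaf reached. Let $E_L$ be the set of cells that receive a negative answer on the path to the leaf $L$.

**Lemma 6.** Suppose that every path of a search contains at most $d-1$ positive answers. Then there are points $z_L\in\mathbb R^d$, polyhedra $P$ and $C_a$ ($a\in\mathcal A$), and a linear cost with the following properties.

(i) $z_L\in C_a$ if and only if $a\notin E_L$.

(ii) For every $X\subseteq\mathcal A$, the set $P_X=P\cap\bigcap_{a\in X}C_a$ has nonempty interior, and $z_{L(X)}$ is the unique minimizer of the cost over $P_X$.

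*Proof.* Put $B=|\mathcal A|+1$, and number the questions along each path starting from $1$. For $j=1,\dots,d-1$, let $w_j(L)$ be the number of the question that receives the $j$-th positive answer, or $B$ if there is no such answer. Set $w_0=w_d=0$. Distinct leaves have distinct vectors $w$. Define

$$
z_L=\big(Bw_j(L)^2-w_{j+1}(L)\big)_{j=0}^{d-1},
$$

$$
P=\operatorname{conv}\{z_L\}+\mathbb R_+^d,\qquad C_a=\operatorname{conv}\{z_L:a\notin E_L\}+\mathbb R_+^d .
$$

Fix a leaf $L$, and define affine functions, nondecreasing in every coordinate, by

$$
g_0(z)=z_0-z_{L,0},\qquad g_j(z)=z_j-z_{L,j}+2Bw_j(L)\,g_{j-1}(z),\quad j=1,\dots,d-1 .
$$

For any leaf $L'$, put $D_j=w_j(L')-w_j(L)$. Induction on $j$ gives

$$
g_j(z_{L'})=G_j-D_{j+1},\qquad\text{where }G_0=0,\quad G_j=BD_j^2+2Bw_j(L)G_{j-1}.
$$

Since $|D_{j+1}|<B$, it follows that

$$
g_j(z_{L'})>0\ \text{ if }(D_1,\dots,D_j)\ne0,\qquad g_j(z_{L'})=-D_{j+1}\ \text{ otherwise}. \tag{18}
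$$

In particular, $g_{d-1}$ vanishes at $z_L$ and is positive at $z_{L'}$ for all $L'\ne L$. This proves (i).

Now let $L=L(X)$. Since $E_L\cap X=\emptyset$, the set $P_X$ contains $z_L+\mathbb R_+^d$. We claim that $g_j\ge0$ on $P_X$ for every $j$. If the path to $L$ has no $(j+1)$-th positive answer, then $D_{j+1}\le0$ for every $L'$, and (18) shows that $g_j\ge0$ on $P$. Otherwise, let $a\in X$ be the cell that receives this answer. By (18), $g_j(z_{L'})<0$ requires $D_1=\dots=D_j=0$ and $D_{j+1}>0$. The path to $L'$ then follows the path to $L$ up to the question about $a$, where it receives a negative answer. Thus $a\in E_{L'}$, and so $g_j\ge0$ on $C_a$. The claim is proved.

For $z\in P_X\setminus\{z_L\}$, let $j$ be the first index with $z_j\ne z_{L,j}$. Then $z_j-z_{L,j}=g_j(z)>0$, so $z_L$ is the lexicographic minimum of $P_X$. There are finitely many polyhedra $P_X$, each with finitely many vertices and with recession cone $\mathbb R_+^d$. Hence, for sufficiently small $\eta>0$, the cost $\sum_j\eta^jz_j$ has the lexicographic minimum as its unique minimizer on all of them. ∎

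### C.3 Proof of Theorem 2

Take the levels given by Lemma 5. Choose $\nu$ with $\mathbb E\kappa<\nu<b\,\mathbb E\varepsilon_\kappa$, set $m=\lfloor d/\nu\rfloor$, and let $\delta$ be uniform on $(0,1]$.

(a) For datasets of arbitrary sizes, let $X_i$ be the set of values in $\mathcal D_i$, and put $\kappa_i=\kappa(X_i)$. For $i=1,\dots,m$ in turn, scan $(0,\varepsilon_{\kappa_i}]$ from left to right, and record each point of $X_i$ that is met, together with its label $i$. Stop altogether as soon as $d-1$ points have been recorded. The decision is the list of recorded points, which determines the scanned region. It is declared inappropriate for criterion $i$ under $\delta$ exactly when $\delta$ was scanned for criterion $i$ and not recorded.

Adding scenarios that repeat a recorded point, or lie outside the scanned region, does not affect the scan. If other scenarios are added, the first of them in scanning order is recorded, and the decision changes. Thus Assumption 1 holds. The recorded points form a support list of size at most $d-1$. Almost surely all scenarios are distinct, and the recorded points are then exactly those whose removal changes the decision. The scheme is therefore non-degenerate.

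When $N_i=n$ for all $i$, the $\kappa_i$ are independent copies of $\kappa$. By the law of large numbers, in probability as $d\to\infty$,

$$
\frac1d\sum_{i=1}^m\kappa_i\to\frac{\mathbb E\kappa}\nu<1,\qquad
\frac bd\sum_{i=1}^m\varepsilon_{\kappa_i}\to\frac{b\,\mathbb E\varepsilon_\kappa}\nu>1 . \tag{19}
$$

By the first limit, with probability tending to one the scan is not cut short, so that $V_i^\star=\varepsilon_{\kappa_i}$ for every $i$. The second limit gives the claim.

(b) Let $Q\ge d^2$ be a common denominator of the levels. Apply the same scan after replacing each scenario $\delta$ by $\lceil Q\delta\rceil/Q$. This is a search on the cells $\{1,\dots,m\}\times\{1,\dots,Q\}$ with at most $d-1$ positive answers. In (1), use the cost given by Lemma 6, with

$$
\bar{\mathcal Z}=P,\qquad \mathcal Z_i(\delta)=C_{(i,\lceil Q\delta\rceil)} .
$$

The solution is always unique, so Assumption 1 holds. One scenario from each cell found occupied gives a support list of size at most $d-1$. By Lemma 6(i), $QV_i^\star$ is the number of cells of criterion $i$ found empty.

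With probability at least $1-m\binom n2/Q$, which tends to one, no two scenarios of the same dataset share a cell. Rounding then leaves every $\kappa_i$ unchanged. If, in addition, the scan is not cut short, then $V_i^\star=\varepsilon_{\kappa_i}-\kappa_i/Q$. Since $\sum_i\kappa_i/Q\le mn/Q\to0$, the claim follows from (19). ∎

### C.4 Proof of Corollary 3

Let $b<b_n$ and $\beta\in(0,1)$. Since $\mu_\beta(k)/k\to1$, we have $b_nk/b>\mu_\beta(k)$ for large $k$, and (6) gives $\pi_n(k,b)\le\beta$. As $\beta$ is arbitrary, $b_n^\star\ge b_n$.

Theorem 2 gives $b_n^\star\le b_n+1/3$, as well as $b_1^\star\le1/2=b_1$ and $b_2^\star\le(4+\sqrt{10})/6$. The bounds involving $\alpha$ follow from (4).

Finally, Lemma 2 applied to the function (17) shows that $(4+\sqrt{10})/6$ is admissible for $n=2$. Lemma 3 therefore applies with $\sigma_1=1/2$ and $\sigma_2=(4+\sqrt{10})/6$. For datasets of size two, (5) and (6) thus hold with $\sigma_2$ in place of $b_2$, and the argument above gives $b_2^\star\ge\sigma_2$. ∎
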